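# Lower Rademacher Complexities: Optimal Risk Bounds and Structural Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risk bound of Bartlett and Mendelson controls deviations in one direction, but its Rademacher penalty pays for deviations in both. We replace that penalty by a *lower Rademacher complexity*, defined through pointwise minorants of the cost functions. It is never larger and can be arbitrarily smaller. For i.i.d. samples and every countable class of integrable functions, we prove that it is optimal: it equals the expected one-sided uniform deviation, up to an absolute factor and an additive term $\omega/\sqrt n$, where $\omega$ is the range of the risks. More generally, every nonrandom penalty that is valid in expectation, even one that varies over the class, is certified up to an absolute factor by a centered Rademacher average of minorants. We deduce a one-sided vector contraction inequality for monotone Lipschitz maps. For binary classification with a known input distribution, we obtain a data-dependent penalty with the same optimality. Without that knowledge, no such penalty exists in general.

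## 1 Introduction

A risk bound guarantees that no function in a class performs much worse on new data than on the training sample. When it is used to select a model, any slack in its penalty counts against models that may be good. We therefore ask for the smallest valid penalty, for each class, distribution and sample size.

Let $Z_i=(X_i,Y_i)$, $i\le n$, be independent with law $P$. Let $F$ be a class of maps from inputs to actions, $\mathcal L$ a loss, and $\phi\ge\mathcal L$ a cost. The cost class is $\phi\circ F=\{(x,y)\mapsto\phi(y,f(x)):f\in F\}$. Write $Ph$ for the mean of $h$ and $P_nh$ for its sample average. With independent uniform signs $\sigma_i$, put

$$R_n(H)=\mathbf E\sup_{h\in H}\frac2n\sum_{i=1}^n\sigma_ih(Z_i),\qquad D_n(H)=\mathbf E\sup_{h\in H}(Ph-P_nh),$$

and let $\omega(H)=\sup_HPh-\inf_HPh$. Our starting point is the main risk bound of Bartlett and Mendelson [4, Theorem 5]. We give it in its now standard form, without absolute values in $R_n$ and with a smaller confidence term.

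**Theorem 1 (Bartlett and Mendelson).** *If $\phi$ takes values in $[0,1]$, then with probability at least $1-\delta$, every $f\in F$ satisfies*

$$\mathbf E\mathcal L(Y,f(X))\le P_n(\phi\circ f)+R_n(\phi\circ F)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

The penalty $R_n$ is of the right order for two-sided deviations, since symmetrization gives

$$\max\{D_n(H),D_n(-H)\}\le R_n(H)\le2D_n(H)+2D_n(-H)+\omega(H)/\sqrt n.\tag{1}$$

Building on the Bernoulli theorem of Bednorz and Latała [5], Bednorz and Martynek characterized the two-sided deviation up to absolute constants (see [6] and [20, Chapter 11]).

A risk bound, however, needs only $D_n(H)$. The term $D_n(-H)$ comes from functions that look worse on the sample than they really are, and it can be far larger. This happens for heavy-tailed quadratic costs [10, 19], and it drives the examples of Nagarajan and Kolter [17] against uniform convergence. Localization [3, 13] restricts or reweights the class, but still uses a symmetric process.

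One remedy is to analyze a surrogate class, as in the small-ball method [10] or in derandomization [18]. The idea goes back to Vapnik and Chervonenkis [21]. They proved that a bounded class has one-sided uniform convergence exactly when it can be approximated from below, in mean, by classes of arbitrarily small asymptotic entropy per observation. Their theorem gives no rate. We use the following quantitative version of their condition.

**Definition 1.** The *lower Rademacher complexity* of $H$ is

$$R_n^\downarrow(H)=\inf\Big\{\sup_{h\in H}P(h-g_h)+R_n(\{g_h:h\in H\})\Big\},$$

where the infimum is over all choices of integrable functions $g_h\le h$.

Throughout, classes are countable, their members are measurable and $P$-integrable, and $C$ denotes an absolute constant that may change between occurrences.

**Theorem 2.** *Let $n\ge1$ and $0<\delta<1$.*

1. *If $\phi$ takes values in $[0,1]$, then with probability at least $1-\delta$, every $f\in F$ satisfies*
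$$\mathbf E\mathcal L(Y,f(X))\le P_n(\phi\circ f)+R_n^\downarrow(\phi\circ F)+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
*If instead $\phi\ge0$ and $P(\phi\circ f)^2\le v$ for all $f$, the same holds with the last two terms replaced by $2R_n^\downarrow(\phi\circ F)+3\sqrt{v\ln(1/\delta)/n}$.*

2. *For every distribution $P$ and every class $H$,*
$$D_n(H)\le R_n^\downarrow(H)\le\min\Big\{R_n(H),\ C\,D_n(H)+\frac{\omega(H)}{\sqrt n}\Big\}.$$

3. *Let $H$ be $[0,1]$-valued, and let $\varepsilon\ge0$ be any number such that, with probability at least $1/2$, $Ph\le P_nh+\varepsilon$ for all $h\in H$. Then $R_n^\downarrow(H)\le C(\varepsilon+n^{-1/2})$.*

Part 1 follows from standard arguments. The contribution is the converse in parts 2 and 3: a class of minorants attaining the true rate always exists, with no logarithmic loss. To our knowledge, no such finite-sample converse was known. The corresponding statement for $R_n$ is false (Section 4). By (1), the gain over Theorem 1 arises when $D_n(-H)$ dominates $D_n(H)+n^{-1/2}$.

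Section 2 proves a stronger result, in which the penalty may vary over the class. Section 3 gives structural results, including a one-sided version of the vector contraction theorem of [4], and discusses estimation from data. Section 4 contains examples.

## 2 Risk Bounds

We regard classes as indexed families, so repetitions are allowed. We write $u^+$ and $u^-$ for the positive and negative parts of $u$, and

$$S_n(g)=\frac2n\sum_{i=1}^n\sigma_i\big(g(Z_i)-Pg\big).$$

**Definition 2.** A nonrandom function $p:H\to[0,\infty)$ is a *valid penalty* if

$$\mathbf E\sup_{h\in H}\big[Ph-P_nh-p(h)\big]\le0.$$

A valid penalty may depend on $P$, $H$ and $n$. The smallest constant one is $D_n(H)$. Nonconstant penalties arise in structural risk minimization, and in fast-rate bounds, where $p(h)=Ph/2+r$ for some number $r$.

**Theorem 3.** *Let $p:H\to[0,\infty)$.*

1. *If there are integrable $g_h\le h$ with $\mathbf E\sup_h[P(h-g_h)+S_n(g_h)-p(h)]\le0$, then $p$ is valid.*

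2. *If $p$ is valid, then there are integrable $g_h\le h$ with*
$$P(h-g_h)\le Cp(h)\quad\text{for all }h\in H,\qquad\mathbf E\sup_{h\in H}\big[S_n(g_h)-Cp(h)\big]\le0.$$

The proof of part 2 has three steps. We first use a prior on $H$ to approximate $H$ in $L_1(P)$ by a class with a small Rademacher average. We then show that a valid penalty provides a good prior. Finally, we turn the approximants into minorants.

We use symmetrization with offsets: for any class $G$ and numbers $c(g)$,

$$\mathbf E\sup_g\big[\pm(P-P_n)g+c(g)\big]\le\mathbf E\sup_g\Big[\frac2n\sum_i\sigma_ig(Z_i)+c(g)\Big].\tag{2}$$

Indeed, with an independent copy $(Z_i')$ of the sample, Jensen's inequality bounds the left side by $\mathbf E\sup_g[n^{-1}\sum_i\sigma_i(g(Z_i')-g(Z_i))+c(g)]$. Splitting the supremum, with half of the offset in each part, gives (2). Replacing $g$ by $g-Pg$ shows that (2) also holds with $S_n(g)$ on the right.

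We also use the contraction principle [12] in the form $R_n(\psi\circ G)\le LR_n(G)$ for $L$-Lipschitz $\psi:\mathbb R\to\mathbb R$.

### 2.1 Approximants from a Prior

Let $\nu$ be a probability measure on a finite class $H$. For $j\in\mathbb Z$, define

$$d_j(h,h')=nP\min\{1,4^j(h-h')^2\},\qquad\Psi_j(h)=-\ln\sum_{h'\in H}\nu(h')e^{-d_j(h,h')/2},$$

and set

$$\Gamma_\nu(h)=\frac1n\sum_{j\in\mathbb Z}2^{-j}\Psi_j(h).$$

Summing two geometric series gives

$$\sum_{j\in\mathbb Z}2^{-j}\min\{1,4^jx^2\}\le4|x|.\tag{3}$$

Since $0\le\Psi_j(h)\le\max_{h'}d_j(h,h')$, the series for $\Gamma_\nu(h)$ converges uniformly in $\nu$. Thus $\Gamma_\nu(h)$ is a continuous convex function of $\nu$.

The next lemma combines Talagrand's truncated distances and truncated chaining [20] with PAC-Bayesian chaining [1, 2].

**Lemma 1.** *Let $q:H\to[0,\infty)$. Suppose that every finite subclass $H'$ carries a probability measure $\nu$ with $\Gamma_\nu\le q$ on $H'$. Then there are integrable functions $m_h$ such that*

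$$P|h-m_h|\le16q(h)\quad\text{for all }h,\qquad\mathbf E\sup_h\Big[\frac2n\sum_i\sigma_im_h(Z_i)-18q(h)\Big]\le0.\tag{4}$$

*Proof.* Suppose first that $H$ is finite. For $h\in H$, define probability measures

$$\nu_j^h(h')=\nu(h')\exp\big(\Psi_j(h)-d_j(h,h')/2\big).$$

Draw $h_j\sim\nu_j^h$ independently over $j$, and let $\mathbf E'$ average over these draws. By definition,

$$\mathrm{KL}(\nu_j^h\|\nu)+\tfrac12\mathbf E'd_j(h,h_j)=\Psi_j(h).\tag{5}$$

Let $T_j$ be the projection of $\mathbb R$ onto $[-3\cdot2^{-j},3\cdot2^{-j}]$, and put

$$m_h^J=\mathbf E'\Big[h_{-J}+\sum_{j=-J+1}^JT_j(h_j-h_{j-1})\Big].\tag{6}$$

Let $B(z)=\max_{h',h''}|h'(z)-h''(z)|$. At a point $z$, the terms with $3\cdot2^{-j}\ge B(z)$ are not truncated, so they telescope. The others have absolute sum at most $2B(z)$. Hence $m_h^J$ converges pointwise as $J\to\infty$, and is dominated by $\max_{h'}|h'|+2B$. It therefore converges in $L_1(P)$. Call the limit $m_h$.

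*Approximation.* Put $e_j=\min\{1,2^j|h_j-h|\}$, so that $nPe_j^2=d_j(h,h_j)$. Fix $z$ and the draws, and take $J$ with $2^J\ge B(z)$. Let $K$ be the least $j\in[-J,J]$ with $|h_j(z)-h(z)|>2^{-j}$.

If there is no such $j$, nothing is truncated, and the bracket in (6) is within $2^{-J}$ of $h(z)$. Otherwise $K>-J$, $e_K(z)=1$, and no term with $j<K$ is truncated. The bracket then differs from $h(z)$ by at most

$$2^{-(K-1)}+\sum_{j\ge K}3\cdot2^{-j}=8\cdot2^{-K}.$$

Letting $J\to\infty$ gives $|h-m_h|\le8\sum_j2^{-j}\mathbf E'e_j^2$. By (5), $P|h-m_h|\le16\Gamma_\nu(h)$.

*The Rademacher average.* For $h',h''\in H$, let $w_j(h',h'')=2^jT_j(h'-h'')/3$, a function with values in $[-1,1]$. Since $\cosh x\le1+x^2$ on this interval, every such function $w$ satisfies

$$\mathbf E\exp\Big(\sum_i\sigma_iw(Z_i)-nPw^2\Big)\le1.$$

Jensen's inequality then shows that $\mathbf E\Lambda_j\le0$, where

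$$\Lambda_j=\ln\sum_{h',h''}\nu(h')\nu(h'')\exp\Big(\sum_i\sigma_iw_j(h',h'')(Z_i)-nPw_j(h',h'')^2\Big).$$

The triangle inequality gives $|w_j(h_j,h_{j-1})|\le\max\{e_j,e_{j-1}\}$. Apply the inequality $\int U\,d\alpha\le\mathrm{KL}(\alpha\|\beta)+\ln\int e^U\,d\beta$ with $\alpha=\nu_j^h\otimes\nu_{j-1}^h$ and $\beta=\nu\otimes\nu$. By (5), every $h$ satisfies

$$\sum_i\sigma_i\,\mathbf E'w_j(h_j,h_{j-1})(Z_i)\le2\Psi_j(h)+2\Psi_{j-1}(h)+\Lambda_j.$$

Multiplying by $3\cdot2^{-j}$ and summing, we obtain

$$\sum_i\sigma_i(m_h^J-\mathbf E'h_{-J})(Z_i)-9n\Gamma_\nu(h)\le\sum_{j=-J+1}^J3\cdot2^{-j}\Lambda_j.$$

The right side does not depend on $h$ and has nonpositive mean. As $J\to\infty$, we have $d_{-J}\to0$, so $\mathbf E'h_{-J}$ tends in $L_1(P)$ to $\sum_{h'}\nu(h')h'$. This limit does not depend on $h$, and its Rademacher sum has mean zero. This proves (4) for finite $H$.

*Countable classes.* Exhaust $H$ by finite classes $H_1\subset H_2\subset\cdots$. Let $m_h^{(k)}$ be the functions just constructed for $H_k$, and set $m_h^{(k)}=h$ for $h\notin H_k$. Choose a probability measure $\lambda$ with full support on $H$ and $\sum_h\lambda(h)(P|h|+q(h))<\infty$. The sequence $(m^{(k)})$ is bounded in $L_1(\lambda\otimes P)$. By Komlós's theorem [11], every $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $(m_h)$.

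Fix a finite $H'\subset H$ and $h_*\in H'$. Discarding finitely many terms does not change the limit, so we may assume that every term satisfies (4) on $H'$. By convexity, so do the Cesàro means. The first inequality in (4) passes to the limit by Fatou's lemma. For the second, subtract $\frac2n\sum_i\sigma_im_{h_*}(Z_i)$ inside the maximum. This leaves the mean unchanged and bounds the maximum below by $-18q(h_*)$, so Fatou's lemma applies again. Monotone convergence in $H'$ completes the proof. ∎

### 2.2 A Prior from a Valid Penalty

For vectors $s,t$, let $\rho_j(s,t)=\sum_i\min\{1,4^j(s_i-t_i)^2\}$. Given finitely many vectors $(t_\theta)_{\theta\in\Theta}$ and a probability measure $\pi$ on $\Theta$, put

$$I(\pi)=-\sum_{j\in\mathbb Z}2^{-j}\sum_\theta\pi(\theta)\ln\sum_{\theta'}\pi(\theta')e^{-\rho_j(t_\theta,t_{\theta'})}.$$

We need the following consequence of the Bernoulli theorem. It is derived in Appendix A.

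**Lemma 2.** *There is an absolute constant $C_0$ such that, for all real numbers $c_\theta$,*

$$I(\pi)\le C_0\Big(\mathbf E\max_\theta\big[\langle\sigma,t_\theta\rangle-c_\theta\big]+\sum_\theta\pi(\theta)c_\theta\Big).$$

The key step is to let the offsets depend on the sample. Suitable offsets cancel all terms with $\sigma_i=+1$ and cost nothing on average, leaving a one-sided process.

**Lemma 3.** *Let $p$ be a valid penalty for a finite class $H$, and write $\bar h=h-Ph$.*

1. *There is a prior $\nu$ on $\{\bar h:h\in H\}$ with $\Gamma_\nu(\bar h)\le2C_0p(h)$ for all $h$.*
2. *If $H$ is $[0,1]$-valued, there is a prior $\nu$ on $H$ with $\Gamma_\nu(h)\le C_0(2p(h)+n^{-1/2})$ for all $h$.*

*Proof.* Fix a probability measure $\pi$ on $H$. Given the sample, apply Lemma 2 with

$$t_h=(\bar h(Z_i))_{i\le n},\qquad c_h=\sum_i\bar h(Z_i)+2np(h).$$

Writing $\eta_i=(1-\sigma_i)/2$, we have

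$$\langle\sigma,t_h\rangle-c_h=2\Big[\sum_i\eta_i\big(Ph-h(Z_i)\big)-np(h)\Big].\tag{7}$$

The sum in (7) is the conditional expectation of $n(Ph-P_nh)$ given the signs and the points with $\eta_i=1$. By Jensen's inequality and the validity of $p$, the maximum of (7) over $h$ has nonpositive mean. Also $\mathbf Ec_h=2np(h)$. Averaging over the sample therefore gives

$$\mathbf EI(\pi)\le2C_0n\sum_h\pi(h)p(h).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, independence gives $\mathbf Ee^{-\rho_j(t_h,t_{h'})}\le e^{-d_j(\bar h,\bar h')/2}$. By the convexity of $-\ln$, it follows that $\mathbf EI(\pi)\ge n\sum_h\pi(h)\Gamma_\pi(\bar h)$. The choice $\nu=\pi$ now shows that

$$\max_\pi\min_\nu\sum_h\pi(h)\big[\Gamma_\nu(\bar h)-2C_0p(h)\big]\le0.$$

The expression is continuous, convex in $\nu$ and linear in $\pi$. The minimax theorem proves part 1.

For part 2, take $t_h=(h(Z_i))_{i\le n}$ and the same offsets. This adds $Ph\sum_i\sigma_i\le(\sum_i\sigma_i)^+$ to (7), and $\mathbf E(\sum_i\sigma_i)^+\le\sqrt n$. The rest of the argument is unchanged. ∎

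### 2.3 From Approximants to Minorants

Our minorants will be $\min\{h,m_h\}$. We must therefore control sample averages of $(m_h-h)^+$, whereas validity controls only those of $m_h-h$. A leave-one-out argument shows that little cancellation is possible.

**Lemma 4.** *Let $(u_h)_{h\in H}$ be integrable functions and $c(h)$ real numbers. With $\eta_i=(1-\sigma_i)/2$,*

$$\mathbf E\sup_h\Big[\frac1n\sum_i\eta_iu_h^+(Z_i)-2Pu_h^--c(h)\Big]\le\mathbf E\sup_h\big[P_nu_h-c(h)\big].$$

*Proof.* By monotone convergence we may take $H$ finite. Order it, and let $\hat h$ be the first maximizer on the left. Let $\hat h_i$ be the first maximizer when $\eta_i$ is replaced by $0$. Then $\hat h_i$ is independent of $(\eta_i,Z_i)$, and it equals $\hat h$ when $\eta_i=0$.

It also equals $\hat h$ when $u_{\hat h}(Z_i)<0$. In that case the replacement leaves the objective at $\hat h$ unchanged and increases it nowhere. Consequently,

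$$\mathbf Eu_{\hat h}^-(Z_i)\le\mathbf Eu_{\hat h_i}^-(Z_i)=\mathbf EPu_{\hat h_i}^-=2\mathbf E\big[(1-\eta_i)Pu_{\hat h}^-\big]\le2\mathbf EPu_{\hat h}^-.$$

Since $\eta_iu^+\le u+u^-$, the left side in the lemma is at most $\mathbf E[P_nu_{\hat h}-c(\hat h)]$. ∎

*Proof (of Theorem 3).* If $g_h\le h$, then

$$Ph-P_nh\le P(h-g_h)+(P-P_n)g_h.\tag{8}$$

Together with (2), this proves part 1.

For part 2, note that $p$ is valid for every finite subclass. By Lemma 3, Lemma 1 applies to the centered class with $q=2C_0p$. Let $\tilde m_h$ be the resulting approximant of $\bar h$, and set $m_h=\tilde m_h+Ph$. Since $|P\tilde m_h|\le16q(h)$,

$$S_n(m_h)\le\frac2n\sum_i\sigma_i\tilde m_h(Z_i)+32q(h).$$

Thus, with $a=100C_0$,

$$P|h-m_h|\le ap(h),\qquad\mathbf E\sup_h\big[S_n(m_h)-ap(h)\big]\le0.\tag{9}$$

Put $u_h=m_h-h$. Then

$$P_nu_h=(P_n-P)m_h+Pu_h+(P-P_n)h.$$

By (2), (9) and the validity of $p$, we have $\mathbf E\sup_h[P_nu_h-(2a+1)p(h)]\le0$. Lemma 4 gives

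$$\mathbf E\sup_h\Big[\frac1n\sum_i\eta_iu_h^+(Z_i)-(4a+1)p(h)\Big]\le0.\tag{10}$$

Now let $g_h=\min\{h,m_h\}=m_h-u_h^+$. Then $g_h\le h$ and $P(h-g_h)\le ap(h)$. Moreover,

$$S_n(g_h)\le S_n(m_h)+\frac2n\sum_i\eta_iu_h^+(Z_i)+2ap(h).$$

By (9) and (10), $\mathbf E\sup_h[S_n(g_h)-(11a+2)p(h)]\le0$. ∎

For Theorem 2 we recall two concentration results for $\Phi=\sup_h(Ph-P_nh)$.

- *McDiarmid's inequality* [16]. If the class takes values in an interval of length $1$, then each of $\pm(\Phi-\mathbf E\Phi)$ is at least $\sqrt{x/(2n)}$ with probability at most $e^{-x}$.
- *Bousquet's inequality* [8]. If the class is $[0,B]$-valued with variances at most $v$, then with probability at least $1-e^{-x}$,
$$\Phi\le\mathbf E\Phi+\sqrt{\frac{2x(v+2B\,\mathbf E\Phi)}n}+\frac{Bx}{3n}\le2\mathbf E\Phi+\sqrt{\frac{2vx}n}+\frac{4Bx}{3n}.$$

*Proof (of Theorem 2).* We start with part 2. Inequalities (8) and (2) give $D_n\le R_n^\downarrow$, and the choice $g_h=h$ gives $R_n^\downarrow\le R_n$.

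Suppose that $D=D_n(H)$ and $\omega(H)$ are finite, and apply Theorem 3 with $p\equiv D$. The means $Pg_h$ lie in an interval of length $\omega(H)+CD$. Since $\mathbf E|\sum_i\sigma_i|\le\sqrt n$,

$$R_n(\{g_h\})\le\mathbf E\sup_hS_n(g_h)+\frac{\omega(H)+CD}{\sqrt n}\le2CD+\frac{\omega(H)}{\sqrt n}.$$

Adding $\sup_hP(h-g_h)\le CD$ proves part 2.

Under the hypothesis of part 3, McDiarmid's inequality gives $D_n(H)\le\varepsilon+\sqrt{\ln2/(2n)}$. So part 3 follows from part 2.

The bounded case of part 1 follows from $D_n\le R_n^\downarrow$, McDiarmid's inequality and $\mathcal L\le\phi$.

For the unbounded case, assume $v>0$ and let $H=\phi\circ F$, $x=\ln(1/\delta)$ and $B=\sqrt{vn/x}$. Let $H_B=\{\min\{h,B\}:h\in H\}$. Truncating the minorants at $B$ and using contraction gives $D_n(H_B)\le R_n^\downarrow(H_B)\le R_n^\downarrow(H)$. Also $P(h-B)^+\le v/(4B)$. Apply Bousquet's inequality to $H_B$, and use $\frac14+\sqrt2+\frac43<3$. ∎

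## 3 Estimating the Lower Rademacher Complexity

Rademacher averages are useful largely because they can be bounded one component at a time. The lower complexity keeps this property for operations that preserve order.

### 3.1 Simple Structural Results

**Theorem 4.** *Let $H$ and $H'$ be classes.*

1. *If $H\subset H'$, then $R_n^\downarrow(H)\le R_n^\downarrow(H')$.*
2. *The class of rational convex combinations of members of $H$ has the same lower complexity as $H$.*
3. *$R_n^\downarrow(H+H')\le R_n^\downarrow(H)+R_n^\downarrow(H')$.*
4. *If $\psi:\mathbb R\to\mathbb R$ is nondecreasing and $L$-Lipschitz, then $R_n^\downarrow(\psi\circ H)\le LR_n^\downarrow(H)$.*

*Proof.* Apply the same operation to the minorants. The resulting functions are again minorants. Each of the two terms in Definition 1 satisfies the required upper bound, using contraction for part 4. The reverse inequality in part 2 follows from part 1. ∎

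### 3.2 Monotone Lipschitz Functions on $\mathbb R^m$

The next result is a one-sided version of [4, Theorem 12]. Its second inequality involves only one-sided deviations, and depends on the converse in Theorem 2.

**Theorem 5.** *Let $\psi(z,a)$ be measurable, with $\psi(\cdot,0)$ integrable. Suppose that $\psi(z,\cdot):\mathbb R^m\to\mathbb R$ is nondecreasing in each coordinate and $L$-Lipschitz in the Euclidean norm, for every $z$. Let $H$ consist of functions $z\mapsto\psi(z,h_1(z),\dots,h_m(z))$ with $h_k\in H_k$. Then*

$$R_n^\downarrow(H)\le\sqrt2\,L\sum_{k=1}^mR_n^\downarrow(H_k),\qquad D_n(H)\le CL\sum_{k=1}^m\Big(D_n(H_k)+\frac{\omega(H_k)}{\sqrt n}\Big).$$

*Proof.* Choose a class $G_k$ of minorants for each $H_k$. By monotonicity, $\psi(\cdot,g_{h_1},\dots,g_{h_m})$ is a minorant of $\psi(\cdot,h_1,\dots,h_m)$. Their difference has mean at most $L\sum_kP(h_k-g_{h_k})$.

Maurer's inequality [15] states that, for independent signs $\sigma_{ik}$ and any countable class of $\mathbb R^m$-valued functions $g$,

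$$\mathbf E\sup_g\sum_i\sigma_i\psi(z_i,g(z_i))\le\sqrt2\,L\,\mathbf E\sup_g\sum_{i,k}\sigma_{ik}g_k(z_i).$$

So the composed minorants have Rademacher complexity at most $\sqrt2L\sum_kR_n(G_k)$. Taking infima proves the first inequality. Part 2 of Theorem 2 then gives the second. ∎

The theorem applies with $L=1$ to maxima, minima, order statistics and the multiclass logistic cost $\ln(1+\sum_ke^{a_k})$. Section 4.1 shows that monotonicity is needed.

### 3.3 Estimates from Data

Unlike $R_n$, the optimal one-sided penalty cannot always be estimated from the training sample alone. We consider labels $y\in\{\pm1\}$, predictions $a\in[-1,1]$, and the cost $\phi(y,a)=(1-ya)/2$. For binary predictions this is the classification loss. Write $h_f=\phi\circ f$.

**Theorem 6.** *For every $n$ and $0<\varepsilon<1$, there are a finite class $F$ of binary classifiers and a distribution $P_0$ with $D_n(\phi\circ F)\le\varepsilon$ such that the following holds. Suppose a statistic $U$ of the sample satisfies $\sup_f(Ph_f-P_nh_f)\le U$ with probability at least $1-\delta$ under every $P$. Then, under $P_0$, $U\ge1-\varepsilon$ with probability at least $1-\delta-\varepsilon$.*

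*Proof.* Take integers $K\ge n^2/\varepsilon$ and $M\ge K/\varepsilon$. Let the input space be $\{1,\dots,M\}$, let $Y=-1$, and let $F$ consist of the classifiers that are positive on at most $K$ points. Under the uniform input distribution $P_0$, all risks are at most $\varepsilon$, so $D_n\le\varepsilon$.

Suppose instead that the inputs are uniform on a set $A$ of size $K$. The classifier that is positive exactly on the unobserved part of $A$ has no training error and risk at least $1-\varepsilon$. Hence $U\ge1-\varepsilon$ with probability at least $1-\delta$.

Now choose $A$ uniformly at random. Under this mixture and under $P_0^n$, a repeated input has probability at most $n^2/K\le\varepsilon$. Conditioned on no repetition, the two laws agree. Their total variation distance is therefore at most $\varepsilon$. ∎

Knowledge of the input distribution removes this obstacle. Such knowledge has long been used in learning and in risk bounds [7, 9]. Here it gives one data-dependent penalty that is optimal for all label distributions at once.

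**Theorem 7.** *Let $F$ be a class of $[-1,1]$-valued functions and $\mu$ an input distribution. There is a statistic $\hat U$, determined by $F$, $\mu$ and $n$, with the following properties under every $P$ with input marginal $\mu$. With probability at least $1-\delta$, every $f\in F$ satisfies*

$$Ph_f\le P_nh_f+\hat U+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Moreover, $\mathbf E\hat U\le C\big(D_n(\phi\circ F)+n^{-1/2}\big)$.*

*Proof.* Let $A$ be the infimum of

$$\sup_f\mu|f-m_f|+R_n(\{m_f:f\in F\})\tag{11}$$

over $[-1,1]$-valued functions $m_f$ of the input. Fix a choice for which (11) has value $a\le A+n^{-1/2}$. This choice does not involve the labels. Define

$$\hat U=\frac a2+\sup_{f\in F}\frac1{2n}\sum_iY_i\big(f(X_i)-m_f(X_i)\big).$$

We have the identity

$$2(Ph_f-P_nh_f)=P_n\big[y(f-m_f)\big]+(P_n-P)[ym_f]+P\big[y(m_f-f)\big].\tag{12}$$

The classes $\{ym_f\}$ and $\{m_f\}$ have the same Rademacher complexity. So (2) and McDiarmid's inequality, applied to $\{-ym_f/2\}$, prove the risk bound. Solving (12) for its first term on the right and using (2) again gives $\mathbf E\hat U\le D_n(\phi\circ F)+a$.

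It remains to bound $A$. Since $|h_f-h_{f'}|=|f-f'|/2$, the distances $d_j$ for $\phi\circ F$ under $P$ equal those for $F/2$ under $\mu$. By part 2 of Lemma 3, Lemma 1 applies to $F/2$ with the constant

$$q=C_0\big(2D_n(\phi\circ F)+n^{-1/2}\big).$$

Double the resulting approximants and truncate them to $[-1,1]$. Truncation increases neither term of (11), so $A\le68q$. ∎

We make no claim that $\hat U$ can be computed efficiently.

## 4 Examples

### 4.1 Predictors with Rare Failures

Let $P$ be uniform on $[0,1]$, and let $H_0$ be any $[0,1]$-valued cost class. Let $\mathcal A$ consist of the finite unions of rational intervals of total length at most $\varepsilon$. The class

$$H=\{\max\{h,\mathbf 1_A\}:h\in H_0,\ A\in\mathcal A\}$$

describes predictors that behave like members of $H_0$, except that each may fail on a small set. Almost surely, some $A\in\mathcal A$ contains exactly those sample points with $\sigma_i=+1$. On the other hand, $h$ is a minorant of $\max\{h,\mathbf 1_A\}$. Therefore

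$$R_n(H)\ge1-\inf_{h\in H_0}Ph,\qquad R_n^\downarrow(H)\le R_n(H_0)+\varepsilon.$$

For $H_0=\{0\}$, Theorem 1 is vacuous at every sample size, while the penalty in Theorem 2 is at most $\varepsilon$. In this case $D_n(H)\le\varepsilon$ and $D_n(-H)\ge1-\varepsilon$, so Theorem 5 fails for the decreasing map $a\mapsto-a$.

### 4.2 Linear Prediction with Heavy Tails

Let $X\in\mathbb R^d$ satisfy $\mathbf EXX^{\mathsf T}=I$ and $\mathbf E\langle w,X\rangle^4\le\kappa$ for all unit vectors $w$. Let $H=\{x\mapsto\langle w,x\rangle^2\}$, with $w$ in a countable dense subset of the unit sphere. This is the squared-loss class of linear predictors at unit distance from a noiseless target, and $\omega(H)=0$.

Oliveira [19] proved that, with probability at least $1-\delta$,

$$\sup_{h\in H}(Ph-P_nh)\le C\sqrt{\kappa\big(d+\ln(2/\delta)\big)/n}.$$

Integrating this bound and applying Theorem 2 gives $R_n^\downarrow(H)\le C\sqrt{\kappa d/n}$.

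The ordinary complexity can be larger by a factor of order $\sqrt d$. For $d,n\ge2$, let $X=\xi V$, where $V$ is uniform on $\{\pm1\}^d$ and $\xi$ is independent of $V$. Let $\xi^2=\sqrt n$ with probability $1/n$, and otherwise let $\xi^2$ take the value in $[0,1]$ that makes $\mathbf E\xi^2=1$. Then $\mathbf E\xi^4\le2$, so we may take $\kappa=6$. Condition on the sample, and use Jensen's inequality to average out every sign except that of a longest $X_i$. This gives

$$R_n(H)=\frac2n\,\mathbf E\lambda_{\max}\Big(\sum_i\sigma_iX_iX_i^{\mathsf T}\Big)\ge\frac1n\,\mathbf E\max_i\|X_i\|_2^2\ge\frac d{2\sqrt n}.$$

When $n=d^2$, we have $R_n(H)\ge1/2$, whereas $R_n^\downarrow(H)\le Cn^{-1/4}$.

## A Proof of Lemma 2

The case without offsets is a majorizing-measure form of the Bernoulli theorem, of the kind used in [6, 20]. The passage to type classes follows the lifting method of Liu [14]. We claim neither idea as new.

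For a finite $T\subset\mathbb R^k$, let $b(T)=\mathbf E\max_{t\in T}\langle\sigma,t\rangle$. The theorem of Bednorz and Latała [5], combined with Talagrand's majorizing measure theorem [20], gives the following.

**Theorem 8.** *There are a decomposition $t=u(t)+w(t)$ of each $t\in T$ and successively finer partitions $(\mathcal A_l)_{l\ge0}$ of $T$, with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, such that every $t\in T$ satisfies*

$$\|u(t)\|_1\le Cb(T),\qquad\sum_{l\ge0}2^{l/2}\Delta_l(t)\le Cb(T).$$

*Here $A_l(t)$ is the cell of $\mathcal A_l$ containing $t$, and $\Delta_l(t)$ is the Euclidean diameter of $w(A_l(t))$.*

*Step 1: no offsets.* We show that $I(\pi)\le Cb(T)$ for every probability measure $\pi$ on $T$. This covers indexed families, since repeated vectors can be merged.

Let $l_j(t)$ be the least $l$ with $4^j\Delta_l(t)^2\le2^l$. The partitions are nested, so for each $j$ the cells $B_j(t)=A_{l_j(t)}(t)$ form a partition $\mathcal B_j$ of $T$. Since $\sqrt{\rho_j}$ is a translation-invariant metric,

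$$\rho_j(s,t)\le3\cdot4^j\|w(s)-w(t)\|_2^2+3\rho_j(u(s),0)+3\rho_j(u(t),0).$$

Restrict the sum inside the logarithm in $I(\pi)$ to $B_j(t)$, apply Jensen's inequality within that cell, and average over $t\sim\pi$. This gives

$$-\mathbf E_t\ln\sum_s\pi(s)e^{-\rho_j(t,s)}\le\mathrm{Ent}_\pi(\mathcal B_j)+3\mathbf E_t\big[4^j\Delta_{l_j(t)}(t)^2\big]+6\mathbf E_t\rho_j(u(t),0),\tag{13}$$

where $\mathrm{Ent}_\pi$ is Shannon entropy. We sum (13) with weights $2^{-j}$. By (3), the last term contributes at most $24\max_t\|u(t)\|_1$.

If $2^j\Delta_0\le1$, then $\mathcal B_j$ has a single cell. For these $j$, the first two terms contribute at most $3\sum_j2^j\Delta_0^2\le6\Delta_0$.

For the remaining $j$, we have $l_j(t)\ge1$ for all $t$. Give each cell of level $l\ge1$ the weight $2^{-l-2^l}$. These weights sum to at most $1$, so

$$\mathrm{Ent}_\pi(\mathcal B_j)\le\mathbf E_t\big[(l_j(t)+2^{l_j(t)})\ln2\big]\le2\mathbf E_t2^{l_j(t)}.$$

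The first two terms of (13) are thus at most $5\mathbf E_t2^{l_j(t)}$. If $l_j(t)=l\ge1$, minimality gives $2^{-j}<2^{-(l-1)/2}\Delta_{l-1}(t)$. Hence

$$\sum_{j:\,l_j(t)\ge1}2^{-j}2^{l_j(t)}\le4\sum_{l\ge1}2^{(l-1)/2}\Delta_{l-1}(t)\le Cb(T).$$

Adding the three contributions proves $I(\pi)\le Cb(T)$.

*Step 2: offsets.* Put

$$W=\mathbf E\max_\theta\big[\langle\sigma,t_\theta\rangle-c_\theta\big]+\sum_\theta\pi(\theta)c_\theta.$$

Let $I_J$ denote the part of $I$ with $|j|\le J$. All terms of $I$ are nonnegative, so it suffices to prove $I_J(\pi)\le CW$ for each $J$. By continuity we may assume that $\pi$ is rational.

Take $N$ such that every $N\pi(\theta)$ is an integer. Let $\Theta_N$ be the set of sequences $(\theta_1,\dots,\theta_N)$ in which each $\theta$ occurs exactly $N\pi(\theta)$ times. Let $T_N$ be the family of concatenated vectors $(t_{\theta_1},\dots,t_{\theta_N})$. On $\Theta_N$ we have $\sum_rc_{\theta_r}=N\sum_\theta\pi(\theta)c_\theta$. Adding and subtracting this sum, and maximizing each block separately, gives $b(T_N)\le NW$.

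Let $\pi_N$ be uniform on $\Theta_N$. The standard estimate $\pi^{\otimes N}(\Theta_N)\ge(N+1)^{-|\Theta|}$ gives $\pi_N\le(N+1)^{|\Theta|}\pi^{\otimes N}$. Since $\rho_j$ is additive over blocks,

$$I_J(\pi_N)\ge NI_J(\pi)-2^{J+1}|\Theta|\ln(N+1).$$

By Step 1, the left side is at most $CNW$. Divide by $N$ and let $N\to\infty$. ∎

## References

1. A. Asadi, E. Abbe and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
2. J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. *J. Mach. Learn. Res.* 8, 2007.
3. P. L. Bartlett, O. Bousquet and S. Mendelson. Local Rademacher complexities. *Ann. Statist.* 33, 2005.
4. P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *COLT*, 2001. Theorem numbers refer to this version.
5. W. Bednorz and R. Latała. On the boundedness of Bernoulli processes. *Ann. of Math.* 180, 2014.
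6. W. Bednorz and R. Martynek. The suprema of infinitely divisible processes. *Ann. Probab.* 50, 2022.
7. G. Benedek and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86, 1991.
8. O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 2002.
9. M. Kääriäinen. Generalization error bounds using unlabeled data. *COLT*, 2005.
10. V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.
11. J. Komlós. A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18, 1967.
12. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
13. T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.
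14. J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.
15. A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016. arXiv:1605.00251.
16. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
17. V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. *NeurIPS*, 2019.
18. J. Negrea, G. K. Dziugaite and D. M. Roy. In defense of uniform convergence: generalization via derandomization with an application to interpolating predictors. *ICML*, 2020.
19. R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166, 2016.
20. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer, 2021.
21. V. N. Vapnik and A. Ya. Chervonenkis. The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis* 1, 1991.
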